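# Topology of the Loss Landscape of Neural ODEs and Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss sublevel sets of a deep network are known to be connected when one layer has more neurons than there are training samples. We determine their topology when depth takes the place of width. We treat neural ODEs with state dimension $d\ge2$, any number $p\ge1$ of hidden neurons, any non-affine Lipschitz activation, any $N$ distinct inputs and any convex loss. For $d\ge3$ every strict sublevel set is connected. We find all levels at which its topology changes and compute its first nonzero homotopy group. It is contractible exactly when the level exceeds the loss of the best constant predictor. For $d=2$ we find the exact connectivity threshold, below which there are infinitely many components. We also identify the homotopy type of the set of interpolating controls. At finite depth, any two residual networks with $d\ge3$ in the same strict sublevel set are connected within it once $5\lceil N/p\rceil$ identity blocks are appended.

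## 1 Introduction

Control theory explains why narrow networks can fit large datasets. Training a neural ODE amounts to steering all samples with one shared control, and a fixed width suffices for any number of samples [1, 8, 24, 27]. These results show that the set of solutions is nonempty. Much less is known about its shape.

In this paper, we consider the neural ODE $\dot x=V(t)\sigma(A(t)x+b(t))$, trained on $N$ samples with a loss $\mathcal J$, and we study the sets
$$\mathcal S_c=\{u=(V,A,b):\mathcal J(u)<c\}.$$
Experiments indicate that trained networks are joined by paths of low loss [11, 14], and even by higher-dimensional volumes of low loss [4]. This is called *mode connectivity*. Its mathematical counterpart is the vanishing of the homotopy groups of $\mathcal S_c$.

Existing explanations rely on width or on special solutions. Freeman and Bruna [13] proved asymptotic connectivity for wide shallow networks. Nguyen [20, 21] proved that all sublevel sets of a class of pyramidal networks are connected if the first hidden layer has $N+1$ neurons. At smaller widths, connecting paths are known for solutions that are dropout stable [17] or have sufficiently good features [22]. For residual networks in a mean-field limit, local minima are global [18]. Beyond connectivity, there are upper bounds on Betti numbers [6].

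Two questions remain. Can depth replace width, so that all networks of low loss are connected at a width independent of $N$? If so, up to which dimension does this connectivity extend? We answer both for continuous depth.

Geometric control provides the starting point. Sussmann's continuation method [26] lifts a path of end points to a path of controls. For bracket-generating systems, path spaces of the control system have the homotopy type of ordinary path spaces [25], and in suitable topologies the end-point map is a fibration [5, 10]. Dominy and Rabitz [10] applied this to quantum control landscapes. These theorems concern smooth dynamics that are affine in the control, so we adapt their lifting argument to nonsmooth activations and trained inner weights. As in [2], where a local manifold structure is obtained under nonsingularity hypotheses, we study the memorizing controls as a preimage under the end-point map. The problem then reduces to how a convex set meets the subspaces on which samples collide.

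The paper makes four contributions.

- We determine the order of connectivity of $\mathcal S_c$ and all its topological transitions for $d\ge3$, and the connectivity threshold for $d=2$. The answers depend only on $d$ and on the per-sample losses.
- We identify the homotopy type of the set of memorizing controls. With $m$ outputs, it is nonempty and connected for all labels if and only if $d\ge m+2$.
- We give exponential lower bounds on the Betti numbers of sublevel sets under weight decay, at every hidden width.
- We prove higher-order connectivity for finite residual networks after appending an explicit number of identity blocks.

Section 2 fixes the model, Section 3 states the results, Section 4 proves them, and Section 5 lists the remaining questions.

## 2 Preliminaries

Let $x^1,\dots,x^N\in\mathbb R^d$ be distinct inputs, with $N\ge2$, and put $X=(x^1,\dots,x^N)$. Consider
$$\dot x(t)=f(x(t),u(t)),\qquad f(x,u)=V\sigma(Ax+b), \tag{1}$$
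where $u=(V,A,b)\in\mathbb R^{d\times p}\times\mathbb R^{p\times d}\times\mathbb R^p$ and $p\ge1$. The activation $\sigma$ acts coordinatewise and is Lipschitz and not affine. ReLU, tanh and GELU are examples. We call $V$ the *outer* weights and $(A,b)$ the *inner* weights. The control space $\mathcal U$ consists of all square-integrable controls on $[0,1]$, with the $L^2$ norm.

We have $f(x,0)=0$ and, for a constant $K$,
$$|f(x,u)-f(x',u)|\le K|u|^2|x-x'|,$$
$$|f(x,u)-f(x,u')|\le K(1+|x|)(1+|u|+|u'|)\,|u-u'|.$$
By Grönwall's inequality, the flow $\varphi_t(u,\cdot)$ exists and is injective, and trajectories depend continuously on the control and the initial point, uniformly in $t$. The samples therefore move in the *configuration space*
$$M=\mathrm{Conf}_N(\mathbb R^d)=\{Z\in(\mathbb R^d)^N:z^i\ne z^j\text{ for }i\ne j\}.$$
The *end-point map* is
$$G:\mathcal U\to M,\qquad G(u)=(\varphi_1(u,x^i))_{i=1}^N .$$

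**Lemma 1.** *For distinct $\xi^1,\dots,\xi^N\in\mathbb R^n$, there are $(a_j,b_j)\in\mathbb R^n\times\mathbb R$, $1\le j\le N$, such that the matrix $[\sigma(a_j\cdot\xi^i+b_j)]_{ij}$ is invertible.*

*Proof.* A non-affine Lipschitz function is not a polynomial. So the functions $\sigma(a\cdot\xi+b)$ span a dense subspace of the continuous functions on every compact set [23, Theorem 3.1]. Their restrictions to the $N$ points span $\mathbb R^N$. ∎

**Cost Functional:** Fix a surjective linear readout $R:\mathbb R^d\to\mathbb R^m$, with $m\ge1$, and per-sample losses $\ell_i:\mathbb R^m\to[0,\infty)$. Define
$$\ell(Z)=\sum_{i=1}^N\ell_i(Rz^i),\qquad \mathcal J=\ell\circ G,$$
$$C_c=\{Z:\ell(Z)<c\},\qquad M_c=C_c\cap M,\qquad \mathcal S_c=G^{-1}(M_c).$$
Given labels $y^i\in\mathbb R^m$, the set of *memorizing controls* is
$$\mathcal Z=\{u\in\mathcal U:R\varphi_1(u,x^i)=y^i\text{ for all }i\}.$$

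**Residual Networks:** A network of depth $L$ is a composition of blocks $x\mapsto x+V_l\sigma(A_lx+b_l)$, $1\le l\le L$, with the dimensions in (1). We write $\Theta_L$ for the parameter space and $G_L:\Theta_L\to(\mathbb R^d)^N$ for the end-point map. An *identity block* is a block with $V_l=0$.

We write $\simeq$ for homotopy equivalence and $\Omega M$ for the space of loops in $M$ based at $X$. The equality $\pi_k(\mathcal S_c)=0$ says that every $k$-sphere of networks with loss below $c$ bounds a ball of such networks.

## 3 Main Results

### 3.1 Topology of the Sublevel Sets

#### Merging Costs

Let $P$ be a partition of $\{1,\dots,N\}$ into blocks. Its *rank* and *weight* are
$$\operatorname{rk}P=N-\#\{\text{blocks of }P\},\qquad \mu(P)=\prod_{B\in P}(|B|-1)!\,.$$

**Definition 1 (Merging Cost).** The merging cost of $P$ is
$$\operatorname{cost}(P)=\sum_{B\in P}\ \inf_{y\in\mathbb R^m}\sum_{i\in B}\ell_i(y).$$
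We write $c_{ij}$ for the cost of the partition whose only non-singleton block is $\{i,j\}$. We write $c_{\min}$ for the cost of the partition into singletons, and $c_{\max}$ for the cost of the partition with one block.

Thus $\operatorname{cost}(P)$ is the least loss of a predictor that cannot distinguish samples in the same block. In particular, $c_{\min}=\inf\ell$, and $c_{\max}$ is the loss of the best constant predictor. For the squared loss, $\operatorname{cost}(P)$ is the $k$-means objective of the labels clustered by $P$, and $c_{ij}=|y^i-y^j|^2/2$.

For $c_{\min}<c\le c_{\max}$, set
$$\kappa(c)=\min\{\operatorname{rk}P:\operatorname{cost}(P)\ge c\}\ge1,\qquad \beta(c)=\sum_{\substack{\operatorname{rk}P=\kappa(c)\\ \operatorname{cost}(P)\ge c}}\mu(P).$$

#### Main Theorem

The following assumptions hold throughout the paper.

**Assumption 1 (Dimension).** The state dimension satisfies $d\ge2$.

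**Assumption 2 (Convexity).** Each $\ell_i$ is convex.

**Theorem 1.** *Let $c>c_{\min}$.*

1. *$\mathcal S_c$ is contractible if and only if $c>c_{\max}$.*
2. *Let $d\ge3$ and $c\le c_{\max}$, and put $k_c=(d-1)\kappa(c)-1$. Then $\mathcal S_c$ is path connected, and*
$$\pi_k(\mathcal S_c)=0\quad(k<k_c),\qquad \pi_{k_c}(\mathcal S_c)\cong\mathbb Z^{\beta(c)}.$$
*Moreover, infinitely many Betti numbers of $\mathcal S_c$ are nonzero.*
3. *Let $d\ge3$ and $c'>c$. The inclusion $\mathcal S_c\subset\mathcal S_{c'}$ is a homotopy equivalence if and only if no merging cost lies in $[c,c')$.*
4. *Let $d=2$. If $c>\max_{i<j}c_{ij}$, then $\mathcal S_c$ is path connected. Otherwise it has infinitely many components.*

Neither the number of hidden neurons nor the activation appears in the answer. Spheres of dimension at most $d-3$ can always be filled. At any level $c$ with $c_{\min}<c\le\max c_{ij}$, some sphere of dimension $d-2$ cannot be filled, however large $p$ is.

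For example, take the logistic loss with $N/2$ samples in each of two classes. A block of size $s\ge2$ costs at most $s\log2\le2(s-1)\log2$, with equality throughout for a pair with opposite labels. Hence, for $d\ge3$ and $0<c\le N\log2$, the first nonzero homotopy group is in degree
$$(d-1)\left\lceil\frac{c}{2\log 2}\right\rceil-1 .$$

**Corollary 1.** *Let $c>c_{\min}$.*

1. *Every local minimum of $\mathcal J$ is global, and every control is joined to $\mathcal S_c$ by a path along which $\mathcal J$ does not increase.*
2. *Suppose that $x^i=E\xi^i$ for distinct $\xi^i\in\mathbb R^n$, and that the matrices $E$ and $R$ are trained without constraints, together with $u$. If $d\ge\max(3,m+1)$, then $\{(E,u,R):\mathcal J<c\}$ is path connected.*

### 3.2 Memorizing Controls and Weight Decay

**Theorem 2.** *Let $N_1,\dots,N_s$ be the multiplicities of the distinct labels. Then*
$$\mathcal Z\simeq\Omega M\times\prod_{a=1}^s\mathrm{Conf}_{N_a}(\mathbb R^{d-m}).$$
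*Consequently:*

1. *$\mathcal Z$ is nonempty and path connected for all labels if and only if $d\ge m+2$.*
2. *If $d=m+1\ge3$, then $\mathcal Z$ has exactly $\prod_aN_a!$ path components.*
3. *Suppose the labels are distinct. For $d=2$, the path components of $\mathcal Z$ correspond to the pure braids on $N$ strands. For $d\ge3$,*
$$\sum_k\dim H_k(\mathcal Z;\mathbb Q)\,t^k=\prod_{j=1}^{N-1}\frac1{1-j\,t^{d-2}} .$$

No nonsingularity hypothesis is needed, and $\mathcal Z$ includes the singular controls. The next result shows that this topology remains visible under a norm penalty.

**Theorem 3.** *Let $c>c_{\min}$, and suppose that some $r+1\ge3$ samples satisfy $c_{ij}\ge c$ pairwise. There is $\gamma>0$ such that, for all small $\lambda>0$ and $n=\lfloor\gamma\lambda^{-1/2}\rfloor$,*
$$\dim H_{n(d-2)}\big(\{u:\mathcal J(u)+\lambda\|u\|^2<c\};\mathbb Q\big)\ge r^{\,n}.$$
*If $\sigma$ is positively homogeneous, one may take $n=\lfloor\gamma/\lambda\rfloor$.*

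For $d=2$ and ReLU, the regularized sublevel set therefore has exponentially many components in $1/\lambda$.

### 3.3 Finite Depth

**Theorem 4.** *Let $C$ be either $C_c$ or, for distinct labels, the affine space $\{Z:Rz^i=y^i\text{ for all }i\}$. Let $0\le k\le d-3$ and*
$$L'=L+(2k+5)\lceil N/p\rceil .$$
*After $L'-L$ identity blocks are appended, every Lipschitz map $S^k\to G_L^{-1}(C)$ is null-homotopic in $G_{L'}^{-1}(C)$.*

The case $k=0$ connects any two networks in $G_L^{-1}(C)$ using $5\lceil N/p\rceil$ spare blocks. The order-$N$ neurons that [21] places in one layer may here be spread over depth, one per block. The number of spare blocks does not depend on $L$ or on the weights.

The full classification also transfers to invertible residual networks [3]. Let $\Theta_L^{\rm inv}\subset\Theta_L$ be defined by $\operatorname{Lip}(\sigma)\|V_l\|\|A_l\|<1$ for all $l$. Fix a dense sequence $(\bar A_l,\bar b_l)$ of inner weights; independent standard Gaussian draws give one almost surely. Embed $\Theta_L^{\rm inv}$ in $\Theta_{L+1}^{\rm inv}$ by appending the identity block $(0,\bar A_{L+1},\bar b_{L+1})$. Give the union $\Theta^{\rm inv}$ the direct limit topology.

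**Corollary 2.** *Theorems 1 and 2 hold for $\Theta^{\rm inv}$ in place of $\mathcal U$, with homotopy equivalence and contractibility understood in the weak sense.*

Every compact subset of $\Theta^{\rm inv}$ lies in some $\Theta^{\rm inv}_L$. So the nontrivial spheres of Theorem 1 occur at a finite depth, and no number of additional invertible blocks fills them.

## 4 Proofs of the Main Results

**Overview of the Proof:** We first show that any small motion of the end point can be produced by appending a short, small control. This makes $G$ a fibration. Since $\mathcal U$ is contractible, the homotopy groups of $\mathcal S_c$ are those of the pair $(M,M_c)$, shifted by one. We compute the homology of this pair from the collision subspaces that $C_c$ misses. This suffices for $d\ge3$, while $d=2$ needs an argument about fundamental groups. Theorem 4 is proved by a separate explicit construction.

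### 4.1 Lifting through the End-Point Map

For $S\subset M$, let $\operatorname{Path}(S)$ be the space of continuous paths in $M$ from $X$ to a point of $S$. A *fibration* is a map with the homotopy lifting property for all spaces.

**Proposition 1.** *The map $G$ is a surjective fibration. For every $S\subset M$, sending a control to its trajectory is a homotopy equivalence $G^{-1}(S)\to\operatorname{Path}(S)$. In particular, for nonempty $S$ and corresponding base points,*
$$\pi_k(G^{-1}(S))\cong\pi_{k+1}(M,S)\qquad(k\ge0). \tag{2}$$

We use three standard facts [19, Chapter 7], the first two due to Hurewicz and Dold.

**Theorem 5.** *(a) A map to a paracompact space is a fibration if it is one over each set of an open cover. (b) A fibre-preserving homotopy equivalence between fibrations over the same base is a fibre homotopy equivalence. (c) The pullback of a fibration along a null-homotopic map is fibre homotopy equivalent to a product.*

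Fix $Z_0\in M$ and choose $(a_j,b_j)$ by Lemma 1 for its $N$ points. List the $Nd$ vector fields $x\mapsto e_h\sigma(a_j\cdot x+b_j)$ as $g_1,\dots,g_{Nd}$, and let them act on all samples at once. The matrix $\Gamma$ with columns $g_\alpha(Z_0)$ is invertible. For $s\in\mathbb R^{Nd}$, let $\Psi(Z,s)$ be obtained from $Z$ by following $g_1$ for time $s_1$, then $g_2$ for time $s_2$, and so on.

**Lemma 2.** *For all small $\varepsilon>0$, there are an open neighbourhood $O\subset M$ of $Z_0$ and a continuous map $s:O\times O\to[-\varepsilon,\varepsilon]^{Nd}$ such that*
$$\Psi(Z,s(Z,Z'))=Z',\qquad s(Z,Z)=0 .$$
*Such a map also exists, on the same $O$, if the flows are replaced by the steps $\mathrm{id}+s_\alpha g_\alpha$ and the inner weights of each $g_\alpha$ are moved by at most $\varepsilon$.*

*Proof.* Use the maximum norm, and let $|Z-Z_0|\le\varepsilon$ and $|s|\le\varepsilon$. All intermediate states are within $O(\varepsilon)$ of $Z_0$. Changing $s_\alpha$ by $\delta$ changes the state after step $\alpha$ by $\delta(g_\alpha(Z_0)+O(\varepsilon))$. Each later step is the identity plus an $O(\varepsilon)$-Lipschitz map. Hence $s\mapsto\Psi(Z,s)-\Gamma s$ is $O(\varepsilon)$-Lipschitz, uniformly over all the variants in the statement.

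For small $\varepsilon$, the map
$$s\mapsto s+\Gamma^{-1}(Z'-\Psi(Z,s))$$
is therefore $\tfrac12$-Lipschitz. Since $\Psi(Z,0)=Z$, it preserves the cube whenever $|\Gamma^{-1}(Z'-Z)|\le\varepsilon/2$. Choose $O$ so that this holds on $O\times O$. The fixed point depends continuously on $(Z,Z')$ and vanishes when $Z'=Z$. ∎

*Proof of Proposition 1.* To *compress* a control into $[t_0,t_0+\tau]$, replace it by
$$t\mapsto(V/\tau,A,b)\big((t-t_0)/\tau\big).$$
The resulting flow map is unchanged, and the squared norm becomes
$$\tau^{-1}\|V\|^2+\tau\|(A,b)\|^2. \tag{3}$$

Take $O$ from Lemma 2, with $\varepsilon<1/2$. The map $\Psi(\cdot,s)$ is the flow of a piecewise constant control $w(s)$ that uses one neuron. Its inner weights do not depend on $s$, and its outer weights are linear in $s$.

For $u\in G^{-1}(O)$ and $Z'\in O$, put $s=s(G(u),Z')$ and $\tau=|s|$. Let $F(u,Z')$ consist of $u$ compressed into $[0,1-\tau]$, followed by $w(s)$ compressed into $[1-\tau,1]$. When $s=0$, let $F(u,Z')=u$.

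By (3), the second piece has squared norm $O(|s|)$. Translations and dilations act jointly continuously on $L^2$, so $F$ is continuous, including where $s=0$. By construction,
$$G(F(u,Z'))=Z',\qquad F(u,G(u))=u. \tag{4}$$
If $h_t$ is a homotopy in $O$ and $\tilde h$ lifts $h_0$, then $F(\tilde h,h_t)$ lifts $h_t$. So $G$ is a fibration by Theorem 5(a). It is surjective because $M$ is path connected for $d\ge2$.

The trajectory map $\mathcal U\to\operatorname{Path}(M)$ preserves end points, and both spaces are contractible. By Theorem 5(b), it is a fibre homotopy equivalence, so it restricts to a homotopy equivalence over every $S$. Finally, $\operatorname{Path}(S)$ is the homotopy fibre of the inclusion $S\subset M$, which gives (2). ∎

### 4.2 Convex Sets of Configurations

For a partition $P$, let $\Delta_P\subset(\mathbb R^d)^N$ be the subspace on which $z^i=z^j$ whenever $i$ and $j$ share a block. Since $R$ is surjective, $\operatorname{cost}(P)=\inf_{\Delta_P}\ell$. Hence the open convex set $C_c$ satisfies
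$$C_c\cap\Delta_P\ne\emptyset\iff\operatorname{cost}(P)<c. \tag{5}$$

For any nonempty open convex $C$, the set $C\cap M$ is obtained by removing finitely many subspaces of codimension $d$. It is therefore path connected, and simply connected when $d\ge3$.

We use the following local description of the cohomology of $M$, which is Totaro's computation [28] for the manifold $\mathbb R^d$.

**Theorem 6.** *Let $\iota:M\to(\mathbb R^d)^N$ be the inclusion. The higher direct image sheaf $\mathbf R^q\iota_*\mathbb Z$ is the direct sum, over partitions $P$ with $(d-1)\operatorname{rk}P=q$, of the constant sheaves $\mathbb Z^{\mu(P)}$ on the closed subspaces $\Delta_P$.*

It yields a relative form of the Goresky–MacPherson formula [15].

**Proposition 2.** *Let $C\subset C'$ be nonempty open convex sets. Then*
$$H_q(C'\cap M,\,C\cap M)\cong\bigoplus_P\mathbb Z^{\mu(P)},$$
*where $P$ ranges over the partitions with $(d-1)\operatorname{rk}P=q$ for which $\Delta_P$ meets $C'$ and misses $C$. Moreover, $\dim H_q(C\cap M;\mathbb Q)$ is the sum of $\mu(P)$ over the partitions with $(d-1)\operatorname{rk}P=q$ for which $\Delta_P$ meets $C$.*

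*Proof.* Each $C\cap\Delta_P$ is convex or empty. By Theorem 6, $H^a(C;\mathbf R^q\iota_*\mathbb Z)=0$ for $a>0$. The Leray spectral sequence then gives
$$H^q(C\cap M)\cong\bigoplus_{\substack{(d-1)\operatorname{rk}P=q\\ \Delta_P\cap C\ne\emptyset}}\mathbb Z^{\mu(P)},$$
naturally in $C$. Restriction from $C'$ to $C$ is the projection onto the summands that remain. It is surjective, so the relative cohomology is the sum of the discarded summands.

All these cohomology groups are free and finitely generated. The homology groups are then finitely generated [16, Proposition 3F.12], and the universal coefficient theorem gives both claims. ∎

For $d=2$, identify $(\mathbb R^2)^N$ with $\mathbb C^N$. Then $M$ is the complement of the complex hyperplanes $H_{ij}=\{z^i=z^j\}$. We need Zariski's theorem on generic lines; see [9, Chapter 4].

**Theorem 7.** *Let $H\subset\mathbb C^N$ be an algebraic hypersurface. For a dense set of affine complex lines $\Lambda$, the map $\pi_1(\Lambda\setminus H)\to\pi_1(\mathbb C^N\setminus H)$ is surjective.*

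**Proposition 3.** *Let $d=2$. If an open convex set $C$ meets every $H_{ij}$, then $\pi_1(C\cap M)\to\pi_1(M)$ is surjective.*

*Proof.* Choose a point in each $C\cap H_{ij}$. Let $Q$ be the convex hull of these points and $Q_t$ its open Euclidean $t$-neighbourhood. Fix $\varepsilon>0$ with $Q_\varepsilon\subset C$.

Consider the connected covering of $M$ associated with the image of $\pi_1(Q_\varepsilon\cap M)$. It has a section over $Q_\varepsilon\cap M$. It suffices to extend this section to $M$, since a connected covering with a section is trivial. Recall that two sections over a connected set agree if they agree at one point.

Let $t$ be the supremum of the radii to which the section extends, and suppose $t<\infty$. By uniqueness, the section is defined on $Q_t\cap M$. For $x\in\partial Q_t$, choose an open ball $B_x$ centred at $x$ that meets only the hyperplanes through $x$. We claim that
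$$\pi_1(B_x\cap Q_t\cap M)\to\pi_1(B_x\cap M)\quad\text{is surjective.} \tag{6}$$

This is clear if no hyperplane passes through $x$. Otherwise, translate $x$ to $0$, and let $M_x$ be the complement of the hyperplanes through it. The inclusion $B_x\cap M\subset M_x$ is a homotopy equivalence.

There is a complex linear form $h$ such that $Q_t\subset\{\operatorname{Re}h>0\}$ and $Q_t$ contains an open ball tangent to $\{\operatorname{Re}h=0\}$ at $0$. Every hyperplane meets $Q_t$, so none equals $\ker h$. Hence some complex line in $\{h=1\}$ meets each hyperplane through $0$ in exactly one point. Perturb it to a line $\Lambda$ as in Theorem 7, keeping $\operatorname{Re}h>0$ at these intersection points.

Multiplication by a small positive number preserves $M_x$ and moves all the intersection points into $B_x\cap Q_t$. After this scaling, $\Lambda\cap B_x\cap Q_t$ is an open convex subset of $\Lambda$ that contains all the punctures. Its intersection with $M_x$ therefore carries all of $\pi_1(\Lambda\cap M_x)$, which surjects onto $\pi_1(M_x)$. This proves (6).

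By (6), the section extends over each $B_x\cap M$. Suppose $B_x$ and $B_{x'}$ intersect. Their intersection meets the segment $[x,x']\subset\overline{Q_t}$, so it meets $Q_t\cap M$. The two extensions agree there, and hence on the connected set $B_x\cap B_{x'}\cap M$. The extensions thus glue. Since $\overline{Q_t}$ is compact, they define a section over $Q_{t'}\cap M$ for some $t'>t$, a contradiction. ∎

*Proof of Theorem 1.* *Part 1.* If $c>c_{\max}$, then by (5) $C_c$ contains a point $Z_*$ with $z_*^1=\dots=z_*^N$. The maps $Z\mapsto Z_*+t(Z-Z_*)$, $0<t\le1$, preserve $M$ and $M_c$. For small $t$, they carry any given compact subset of $M$ into $M_c$. So all relative homotopy groups of $(M,M_c)$ vanish, and $\mathcal S_c$ is weakly contractible by (2). Open subsets of a Hilbert space have the homotopy type of CW complexes, so $\mathcal S_c$ is contractible.

Conversely, if $\mathcal S_c$ is contractible, then (2) shows that $M_c\subset M$ is a weak equivalence. Thus $H_*(M,M_c)=0$. By Proposition 2, every $\Delta_P$ meets $C_c$, so $c>c_{\max}$.

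*Part 2.* Put $q=(d-1)\kappa(c)\ge2$. By (5) and Proposition 2, $H_i(M,M_c)$ vanishes for $i<q$ and equals $\mathbb Z^{\beta(c)}$ for $i=q$. Both spaces are simply connected. The relative Hurewicz theorem [16, Theorem 4.32] gives the same values for $\pi_i(M,M_c)$, $i\le q$. Now apply (2).

Suppose the rational homology of $\mathcal S_c$ had a top nonzero degree $t\ge0$. The top degree for $M$ is $T=(d-1)(N-1)$. Consider the Serre spectral sequence of the homotopy fibration $\mathcal S_c\to M_c\to M$, whose base is simply connected. The nonzero term
$$H_T(M;\mathbb Q)\otimes H_t(\mathcal S_c;\mathbb Q)$$
can neither support nor receive a nonzero differential. Hence $H_{T+t}(M_c;\mathbb Q)\ne0$. But $C_c$ misses $\Delta_P$ for the only partition of rank $N-1$. By Proposition 2, $M_c$ has no rational homology in degrees at least $T$, a contradiction.

*Part 3.* Since $G$ is a fibration, $\pi_k(\mathcal S_{c'},\mathcal S_c)\cong\pi_k(M_{c'},M_c)$ for $k\ge1$. All four spaces are path connected, and $M_c$ and $M_{c'}$ are simply connected. So the inclusion is a homotopy equivalence exactly when $H_*(M_{c'},M_c)=0$. By (5) and Proposition 2, this means that no merging cost lies in $[c,c')$.

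*Part 4.* By (2), the components of $\mathcal S_c$ correspond to the cosets of the image of $\pi_1(M_c)$ in $\pi_1(M)$. If all $c_{ij}<c$, there is one coset by Proposition 3.

If $c_{ij}\ge c$ for some pair, then $z^i-z^j$ does not vanish on the convex set $C_c$. Its winding number is therefore zero on every loop in $M_c$. The same winding number maps $\pi_1(M)$ onto $\mathbb Z$, so there are infinitely many cosets. ∎

*Proof of Corollary 1.* By (4), $G$ is an open map. A local minimum of $\mathcal J$ therefore maps to a local minimum of the convex function $\ell$, which is global.

Next, fix $u$. For almost every $Z'\in C_c$, the segment from $G(u)$ to $Z'$ lies in $M$, because a collision forces some $z'^i-z'^j$ onto a fixed ray in $\mathbb R^d$. Stop the segment at a point where $\ell$ is least. By convexity, $\ell$ does not increase along this shorter segment. Lifting it through $G$ proves part 1.

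For part 2, call $(E,R)$ *good* if the points $E\xi^i$ are distinct and $R$ is surjective. The other pairs form an algebraic set of codimension at least $\min(d,d-m+1)\ge2$. So the good pairs form an open, dense, connected set.

The sublevel set is open. Its part over the good pairs projects onto them by an open map, with connected fibres by Theorem 1. That part is therefore connected, and it is dense in the sublevel set. A connected open subset of a Hilbert space is path connected. ∎

### 4.3 Memorizing Controls and Weight Decay

We recall the structure of $\Omega M$, which follows from the Fadell–Neuwirth fibrations and the Bott–Samelson theorem; see [7, 12].

**Theorem 8.** *Let $W_j$ be $\mathbb R^d$ with $j$ points removed. Then*
$$\Omega\,\mathrm{Conf}_N(\mathbb R^d)\simeq\prod_{j=1}^{N-1}\Omega W_j,$$
*where the last factor is included as the loops in which only the last point moves. For $d\ge3$, $H_*(\Omega W_j;\mathbb Q)$, with the product given by concatenation, is the free associative algebra on $j$ classes of degree $d-2$. These classes are the families of loops that sweep out spheres around the removed points. For $d=2$, $\pi_1(W_j)$ is free on $j$ generators.*

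*Proof of Theorem 2.* We have $\mathcal Z=G^{-1}(S)$, where
$$S=\{Z\in M:Rz^i=y^i\text{ for all }i\}\cong\prod_a\mathrm{Conf}_{N_a}(\mathbb R^{d-m}).$$
If $S$ is empty, both sides of the claimed equivalence are empty. Otherwise, we show that the inclusion $S\subset M$ is null-homotopic.

Choose a nonzero linear form $\rho$ on $\mathbb R^m$ that separates the distinct labels, and a vector $e$ with $\rho(Re)=1$. For small $\varepsilon>0$, move $z^i$ to $z^i+t\,i\varepsilon e$, $0\le t\le1$. For $t>0$, the values of $\rho\circ R$ on the samples are distinct, so no collision occurs. At $t=1$, all of $S$ lies in
$$\{Z:\rho(Rz^i)=\rho(y^i)+i\varepsilon\text{ for all }i\},$$
which is an affine subspace contained in $M$. The inclusion is thus null-homotopic. Theorem 5(c) and Proposition 1 give $\mathcal Z\simeq\Omega M\times S$.

The space $\Omega M$ is path connected for $d\ge3$. For $d=2$, its components form the pure braid group, which is infinite. The space $\mathrm{Conf}_n(\mathbb R^{d-m})$ is connected for $d-m\ge2$, has $n!$ components for $d-m=1$, and is empty for $d=m$ and $n\ge2$. For $n=1$ it is contractible. These facts and Theorem 8 give the three consequences. ∎

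*Proof of Theorem 3.* Number the chosen samples $1,\dots,r+1$, and let $M'=\mathrm{Conf}_{r+1}(\mathbb R^d)$. By (5), the projection $C'$ of $C_c$ onto these samples is a convex subset of $M'$.

Fix $u_*\in\mathcal S_c$. Define a continuous map $T:\mathcal S_c\to\Omega M'$ by joining three paths: the trajectory of the chosen samples under $u$, the segment in $C'$ to their end point under $u_*$, and their reversed trajectory under $u_*$.

Let $d\ge3$. For $1\le a\le r$, take a family $S^{d-2}\to\Omega M$ in which only sample $r+1$ moves, sweeping out a small sphere around $x^a$. By Proposition 1, it is homotopic to the family of trajectories of a continuous map $w_a:S^{d-2}\to G^{-1}(X)$.

For a word $a_1\cdots a_n$, concatenate $w_{a_1},\dots,w_{a_n},u_*$, each compressed to length $\tau=1/(n+1)$. This gives a map $(S^{d-2})^n\to\mathcal U$ on which $\mathcal J=\mathcal J(u_*)$. By (3) and compactness, the squared norm is at most $K(n+1)^2$, with $K$ independent of the word. So the image lies in the regularized sublevel set if
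$$\lambda K(n+1)^2<c-\mathcal J(u_*).$$
This holds for $n=\lfloor\gamma\lambda^{-1/2}\rfloor$, with $\gamma$ and $\lambda$ small.

The regularized sublevel set is contained in $\mathcal S_c$. The map $T$ sends the fundamental classes of these $r^n$ families to distinct words in the free algebra of Theorem 8. They are therefore linearly independent.

For $d=2$, let $w_a$ be a single control representing the $a$th generator. The $r^n$ words are distinct in $\pi_1(M')$, so their controls lie in distinct components.

If $\sigma$ is positively homogeneous, compress by multiplying each of $V$, $A$ and $b$ by $\tau^{-1/2}$ instead. This preserves both the flow map and the norm. The bound $K(n+1)^2$ then improves to $K(n+1)$. ∎

### 4.4 Finite Depth

We first need interpolation with weights that depend continuously on a parameter.

**Lemma 3.** *Let $D$ be a closed $(k+1)$-ball. Let $\xi^i:D\to\mathbb R^n$ and $h_i:D\to\mathbb R$, $1\le i\le N$, be continuous, with the $\xi^i(\tau)$ distinct for each $\tau$. There are $(k+2)N$ neurons, with weights continuous in $\tau$, such that*
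$$\sum_jv_j(\tau)\,\sigma\big(a_j(\tau)\cdot\xi^i(\tau)+b_j(\tau)\big)=h_i(\tau)\qquad\text{for all }i,\tau.$$
*All $v_j(\tau)$ vanish wherever all $h_i(\tau)$ do.*

*Proof.* By Lemma 1, each $\tau$ has a neighbourhood on which one fixed choice of $N$ neurons has an invertible feature matrix. Triangulate $D$ so finely that the closed star of each vertex $\nu$ of the barycentric subdivision lies in such a neighbourhood. Write $F_\nu(\tau)$ for the corresponding matrix.

Colour $\nu$ by the dimension of the simplex of which it is the barycentre. There are $k+2$ colours, and open stars of the same colour are disjoint. Let $\phi_\nu$ be the barycentric coordinate functions. Normalize the functions $\max(\phi_\nu-\frac1{2k+4},0)$ to a partition of unity $\psi_\nu$. This is possible because some $\phi_\nu$ is at least $1/(k+2)$ at each point. Supports of the same colour are now disjoint compact sets.

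Assign $N$ neurons to each colour. On the support of $\psi_\nu$, give the neurons of that colour the inner weights chosen for $\nu$ and the outer weights $\psi_\nu F_\nu^{-1}h$. Extend the outer weights by zero and the inner weights by Tietze's theorem. The total output is $\sum_\nu\psi_\nu h=h$. ∎

The next proof moves some coordinates while reading only the others, as in the simultaneous control constructions of [24]. Here this must be done continuously over a family of networks.

*Proof of Theorem 4.* Call the two choices of $C$ the *open* case and the *affine* case. In the affine case, $C\subset M$. Let $D=\{\tau\in\mathbb R^{k+1}:|\tau|\le2\}$. Extend the given sphere to a Lipschitz map $\theta:D\to\Theta_L$ that is constant along rays in the collar $1\le|\tau|\le2$.

*Step 1: removing collisions.* Let $\chi=1$ in the open case and $\chi(\tau)=\max(1-|\tau|,0)$ in the affine case. For $l=1,\dots,L$ in turn, replace $V_l(\tau)$ by $V_l(\tau)+\chi(\tau)E_l$, where $E_l$ is a small constant matrix chosen as follows.

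Suppose the samples entering block $l$ are distinct for all $\tau$. For a pair of samples, let $\delta(\tau)\ne0$ be their difference and $s(\tau)\in\mathbb R^p$ the difference of their activations. They collide in this block if
$$\delta+V_ls+\chi E_ls=0 .$$
This is impossible where $s=0$. It is also impossible where $\chi=0$, since the network is unchanged there and its final states are distinct.

Where $\chi s_h\ne0$, the equation expresses column $h$ of $E_l$ as a locally Lipschitz function of $\tau$ and the other columns. Since $k+1<d$, Fubini's theorem shows that almost every $E_l$ avoids all collisions.

Thus $Z(\tau)=G_L(\theta(\tau))$ is a Lipschitz map into $M$, with values in $C$ on the collar. In the affine case the boundary sphere is unchanged. In the open case, for small $E_l$, it is homotopic to the original sphere within $G_L^{-1}(C)$.

*Step 2: choosing targets.* Put $W=Z$ on the collar. For $|\tau|\le1$, put
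$$W(\tau)=|\tau|\,Z(\tau/|\tau|)+(1-|\tau|)W_0,\qquad W_0\in C,$$
with $W(0)=W_0$. This is a Lipschitz map into $C$. In the affine case it takes values in $M$. In the open case the same holds for almost every $W_0$, because a collision confines some $w_0^i-w_0^j$ to a locally Lipschitz image of a $(k+1)$-ball.

The directions of the differences $z^i(\tau)-z^j(\tau)$ and $w^i(\tau)-w^j(\tau)$ form a null subset of $S^{d-1}$, since $k+1<d-1$. Choose a unit vector $e$ outside this set. Let $\Pi$ be the orthogonal projection onto $e^\perp$, and call $e\cdot x$ the *height* of $x$. For every $\tau$, the points $\Pi z^i(\tau)$ are distinct, and so are the points $\Pi w^i(\tau)$.

*Step 3: steering $Z(\tau)$ to $W(\tau)$.* Let $\omega(\tau)=\min(1,2-|\tau|)$. Append three groups of neurons.

1. The first group reads $\Pi x$ and writes along $e$. It changes the height of sample $i$ to $(1-\omega)\,e\cdot z^i+\omega i$. By Lemma 3, $(k+2)N$ neurons suffice.
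2. The second group reads the height and writes in $e^\perp$. It adds $\Pi(w^i-z^i)$ to sample $i$. These vectors vanish unless $|\tau|<1$, where the heights are $1,\dots,N$. By Lemma 1, $N$ neurons suffice, with fixed inner weights and with outer weights linear in these vectors.
3. The third group reads $\Pi x$, which now equals $\Pi w^i$, and changes the height to $e\cdot w^i$. Again $(k+2)N$ neurons suffice.

No group changes the coordinates that it reads. Its neurons can therefore be distributed over consecutive blocks, $p$ at a time, without altering their total effect. This uses at most $(2k+5)\lceil N/p\rceil$ blocks.

We obtain a continuous map $D\to\Theta_{L'}$ with end point $W(\tau)\in C$. On $\partial D$, all appended outer weights vanish. The appended inner weights can then be moved linearly to any prescribed values without changing the end point. Hence the padded sphere is null-homotopic. ∎

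*Proof of Corollary 2.* Each $\Theta^{\rm inv}_L$ is star-shaped, so $\Theta^{\rm inv}$ is weakly contractible. For $0\le t\le1$, the map $x\mapsto x+tV_l\sigma(A_lx+b_l)$ is injective. Running through these maps for block $l$ during $[1-2^{1-l},1-2^{-l}]$ defines a continuous trajectory map $\Theta^{\rm inv}\to\operatorname{Path}(M)$.

We check that the end-point map lifts homotopies of cubes over each set $O$ of Lemma 2. The initial lift lies in some $\Theta^{\rm inv}_L$. By density, there are indices $L<l_1<\dots<l_{Nd}$ such that $(\bar A_{l_\alpha},\bar b_{l_\alpha})$ is within $\varepsilon$ of the inner weights of $g_\alpha$, padded with zero rows. Give the first neuron of each of these blocks the outer weight supplied by the second part of Lemma 2. For small $\varepsilon$, the blocks satisfy the norm constraint. Since $s(Z,Z)=0$, this lift starts at the given one.

The lifting property for cubes is local on the base, so the end-point map is a Serre fibration. The trajectory map is then a map of Serre fibrations over $M$ with weakly contractible total spaces. By the long exact sequences, it is a weak equivalence on fibres, and hence over every $S\subset M$. The proofs of Theorems 1 and 2 now apply. ∎

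## 5 Summary and Future Work

At continuous depth, three state coordinates and one hidden neuron make every strict sublevel set connected, for any number of samples. The first obstruction to higher connectivity, and the levels at which the topology changes, are determined by the state dimension and the costs of merging samples. Adding hidden neurons does not remove these obstructions.

Three questions remain. Theorem 4 requires spare blocks and makes no claim about connectivity at a fixed depth; we do not know whether order $N/p$ spare blocks are necessary. Our lifting argument uses the $L^2$ topology, and time compression is not continuous in $L^\infty$, where the answer may differ. Finally, Theorem 3 bounds Betti numbers, and turning this into a count of critical points would require a compactness argument for the regularized loss.
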